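\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Km}{K_{\max}}
\newcommand{\wh}{\widehat}

\title{The slope heuristic for Gaussian-gated mixtures of experts with a scalar covariate: exact minimal penalty and a threshold at $\sqrt n$}
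\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number $K$ of components of a mixture of experts is often chosen by the slope heuristic. We analyse this procedure for Gaussian-gated models with a scalar covariate on a regular design, unrestricted gates, and Gaussian experts of fixed dimension and degree with bounded parameters. For an arbitrary true conditional density and all $K\le n$, an oracle inequality holds for penalties above $(1+\varepsilon)K\{\ln(n/K)+C\ln\ln n\}$. The leading constant is exact: once $K$ exceeds the oracle risk bound (summed over the sample), the maximized log-likelihood ratio equals $K\ln(n/K)+O(K\ln\ln n)$ with high probability. If the true conditional laws are Gaussian mixtures with bounded parameters, the reverse Kullback--Leibler loss has the same leading term, which gives the factor two of the heuristic. We deduce an oracle inequality for the data-driven penalty when the largest model is rich enough and has at most $n^{1/2-\varepsilon}$ experts. For a nondegenerate well-specified truth, the usual procedure then finds the true order, but it overfits by a power of $n$ when the largest model has between $n^{1/2+\varepsilon}$ and $n^{1-\varepsilon}$ experts. A corrected penalty shape removes this failure.
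\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Mixture of experts models}
A mixture of experts (MoE) \cite{JJNH} represents a conditional density as a mixture of simple regressions, with weights that depend on the covariate. We consider Gaussian experts and normalized Gaussian weights \cite{XJH}. Nguyen, Nguyen, Chamroukhi and Forbes \cite{NNCF} call these GLoME models, or BLoME models when the covariance matrices of the experts are block-diagonal. In inverse regression \cite{DFH}, the covariate of the model is the quantity to be predicted. A scalar covariate then corresponds to predicting one outcome from $D$ variables.

\subsection{Goals}
The oracle inequalities of \cite{NNCF} require a penalty larger than $\kappa(C+\ln n)$ times the model dimension, and a worked example there gives $\kappa\approx2\times10^6$. The experiments of \cite{NNCF}, which all have a scalar covariate and impose no bounds on the gates, use the slope heuristic instead. One estimates the slope $\wh\kappa$ of the maximized log-likelihood over large models and penalizes with slope $2\wh\kappa$. The authors ask whether this calibration keeps the theoretical guarantees, and whether the size of $\kappa$ is an artefact of the proof. Our goal is to answer both questions for a scalar covariate.

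\subsection{Related literature}
The slope heuristic is due to Birg\'e and Massart \cite{BM}. It has been proved in several least-squares problems \cite{BM,AM}. For the order of a mixture, the support recorded in the surveys \cite{BMM,Arlot} consists of sufficient penalties and simulations. Oracle inequalities for MoE models appear in \cite{MLP,NNCF} and, for least squares, in \cite{GNR}. They charge a logarithm for every parameter and do not identify a minimal penalty. Consistent order selection is studied in \cite{Thai} on compact parameter sets, and in \cite{Mendes} by least squares among $o(\ln n)$ candidate orders.

For compact location mixtures, the minimal penalty for strong consistency has order $\ln\ln n$ \cite{GvH}. Hagiwara \cite{Hag} and Fukumizu \cite{Fuk} observed that redundant units of a network can localize on a few observations and gain order $\ln n$ in log-likelihood. Our lower bound uses this mechanism, in the form of an Erd\H{o}s--R\'enyi scan \cite{ER}. The shape $K\ln(n/K)$ is familiar from change-point problems \cite{Leb,VFLR}, where the model is a finite union of linear spaces. An MoE has no such structure, and the matching upper bound is the main work of this paper.

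\subsection{Main contributions}
Throughout, the covariate is scalar, the design is regular, and the gates are unrestricted. The experts have bounded parameters and fixed dimension and degree.

First, Theorem~\ref{thm:oracle} gives an oracle inequality, for any true density, with a penalty whose leading term is $(1+\varepsilon)K\ln(n/K)$. This term does not involve the number of parameters of an expert. Corollary~\ref{cor:min} shows that no constant below one is possible.

Second, Theorem~\ref{thm:slope} determines the maximized likelihood up to $O(K\ln\ln n)$, simultaneously for all $K$ between the oracle risk bound and $n$. When the true conditional laws are Gaussian mixtures with bounded parameters, it also determines the reverse Kullback--Leibler loss.

Third, Theorem~\ref{thm:heur} treats the slope criterion and the jump criterion, the latter in its threshold form. Suppose that the largest order $\Km$ is large enough for the truth to be approximated. Then both criteria satisfy an oracle inequality if $\Km\le n^{1/2-\varepsilon}$. The exponent $1/2$ cannot be improved, and a correction of the penalty extends the range to $\Km\le n^{1-\varepsilon}$.

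\subsection{Main challenges}
Bracketing arguments lose a factor $\ln n$ on each parameter. Local expansions are not available either, because many experts can overlap and cancel at different scales. We attach to each expert two \emph{marks}, the first and last points where its weight is not negligible. The density is smooth away from the marks. Near an isolated mark it has at worst one monotone transition, which need not be located precisely. Only \emph{pairs} of marks cost a logarithm, and $K$ experts supply at most $K$ pairs. This is a soft version of the Davenport--Schinzel bound for envelopes of parabolas \cite{DS}.

\subsection{Organization}
Section~\ref{sec:frame} fixes the framework and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} discusses their limits. The technical lemmas are proved in Appendix~\ref{sec:app}.

\section{Notation and framework}\label{sec:frame}
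We write $\ell=\ln n$, $\ell_2=\ln\ln n$ and $w=\ell^2/n$. We observe independent $X_1,\dots,X_n\in\R^D$, where $X_i$ has density $s_0(\cdot\mid y_i)$ and $y_1<\dots<y_n$ are fixed points of $[0,1]$. The following assumption is in force everywhere.

\begin{assumption}[Regular design]
Every subinterval of $[0,1]$ of length $w$ contains at least one and at most $\ell^3$ design points.
\end{assumption}

It holds for equispaced points. For i.i.d.\ covariates with a density bounded away from $0$ and $\infty$, it holds with probability tending to one, and our results then apply conditionally on the covariates.

\subsection{Collection of GLoME and BLoME models}
Let $S_K$ be the set of conditional densities
\[
s(x\mid y)=\frac{\sum_{k=1}^K e^{q_k(y)}\phi_k(x\mid y)}{\sum_{k=1}^K e^{q_k(y)}} .
\]
Here $\phi_k(\cdot\mid y)$ is the $N(\upsilon_k(y),\Sigma_k)$ density. As in \cite{NNCF}, the coordinates of $\upsilon_k$ are polynomials of degree at most $d$ with coefficients in $[-T_\Upsilon,T_\Upsilon]$, and the eigenvalues of $\Sigma_k$ lie in $[\lambda_m,\lambda_M]$, where $T_\Upsilon,\lambda_m>0$.

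The gate $e^{q_k}$ is a positive multiple of a Gaussian density in $y$, with no restriction on its parameters. A common quadratic can be subtracted from all $q_k$, so we may regard the $q_k$ as arbitrary polynomials of degree at most two. The sets $S_K$ are nested. Every GLoME or BLoME model of \cite{NNCF} with a scalar covariate, $K$ components and experts as above is a subset of $S_K$.

Let $\cG$ be the set of all finite mixtures of Gaussian densities on $\R^D$ with means in $[-(d+1)T_\Upsilon,(d+1)T_\Upsilon]^D$ and covariance eigenvalues in $[\lambda_m,\lambda_M]$. Thus $s(\cdot\mid y)\in\cG$ for $s\in S_K$.

\subsection{Loss functions and penalized maximum likelihood estimator}
For densities $p,q$, put $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\kl(p,q)=\int p\ln(p/q)$. With $s_i=s(\cdot\mid y_i)$, define
\[
H^2(s,t)=\sum_{i=1}^nh^2(s_i,t_i),\qquad \KL(s,t)=\sum_{i=1}^n\kl(s_i,t_i),\qquad \cL(s)=\sum_{i=1}^n\ln\frac{s_i(X_i)}{s_{0,i}(X_i)} .
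\]
The first two quantities are $n$ times the tensorized losses of \cite{NNCF}. We write $H_I^2$ for the sum restricted to $i\in I$.

For a model $S_\m$, let $\wh s_\m\in S_\m$ be a measurable estimator whose log-likelihood is within $1$ of the supremum over $S_\m$. The selected index $\wh\m$ maximizes $\cL(\wh s_\m)-\pen(\m)$, which does not require knowing $s_0$. For $S_\m=S_K$ we write $\wh s_K$ and $\cL_K=\cL(\wh s_K)$. The oracle risk bound is
\[
r_n=\inf_{K\le n}\ \inf_{s\in S_K}\{\KL(s_0,s)+K\ell\}.
\]

\subsection{Misspecified and well-specified settings}
We treat two settings together.
\begin{itemize}
\item[(MS)] The density $s_0$ is arbitrary and may depend on $n$. We put $k_0=0$ and $K_*=\lceil r_n\rceil$.
\item[(WS)] The density $s_0\in S_{K_0}$ is fixed, and its $K_0$ experts are pairwise distinct densities at $y=0$ and at $y=1$. We put $k_0=K_*=K_0$.
\end{itemize}
In both settings we define
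\[
a_K=(K-k_0)\ln(n/K).
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $D,d,T_\Upsilon,\lambda_m,\lambda_M$, and also on $s_0$ in (WS). We always assume $n\ge C$.

\section{Main results}\label{sec:main}

\subsection{An oracle inequality with the minimal penalty}
\begin{theorem}\label{thm:oracle}
There is a constant $C_0$ with the following property. Let $s_0$ be arbitrary. Let $(S_\m)$ be a finite collection with $S_\m\subset S_{K(\m)}$ and $K(\m)\le n$, and let $\varepsilon\in[1/\ell,1]$. If
\begin{equation}\label{eq:pen}
\pen(\m)\ge(1+\varepsilon)K(\m)\Big\{\ln\frac n{K(\m)}+C_0\ell_2\Big\}\quad\text{for all }\m,
\end{equation}
then
\begin{equation}\label{eq:oracle}
\E\,H^2(s_0,\wh s_{\wh\m})\le\frac C\varepsilon\,\inf_\m\Big\{\inf_{s\in S_\m}\KL(s_0,s)+\pen(\m)\Big\}.
\end{equation}
\end{theorem}

No Kraft weights are needed for the degree or the block structure. The theorem applies in particular to models with bounded gates.

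\subsection{The slope of the likelihood and the factor two}
\begin{theorem}\label{thm:slope}
In either setting, there is an event $\Omega$ of probability at least $1-C/\ell_2$ on which the following statements hold.
\begin{itemize}
\item[(a)] For all $K\le n$ we have $\cL_K\le a_K+CK\ell_2$, and
\[
|\cL_K-a_K|\le CK\ell_2\qquad\text{for all }K_*\le K\le n .
\]
In (WS), moreover, $\cL_K\le-n/\ell^3$ for $K<K_0$.
\item[(b)] If $s_{0,i}\in\cG$ for all $i$, then
\[
|\KL(\wh s_K,s_0)-a_K|\le CK\sqrt{\ell\,\ell_2}\qquad\text{for all }K_*\le K\le n .
\]
Both $H^2(s_0,\wh s_K)$ and $\KL(s_0,\wh s_K)$ are then within constant factors of $\KL(\wh s_K,s_0)$.
\end{itemize}
\end{theorem}

The ideal penalty for the loss $\KL(\wh s_K,s_0)$ is $\cL_K+\KL(\wh s_K,s_0)$, since it makes the penalized criterion equal to minus that loss. Under the condition of (b), it equals $(2+o(1))a_K$ for $K_*<K\le n^{1-\varepsilon}$. This is twice the penalty that the next result shows to be minimal.

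\begin{cor}\label{cor:min}
Consider (MS), and fix $\gamma\in[0,1)$ and $\varepsilon>0$. Suppose that $2K_*\le\Km\le n^{1-\varepsilon}$ and that $n$ is large enough. Select $\wh K\le\Km$ with $\pen(K)=\gamma K\ln(n/K)$. Then $\wh K>\Km/2$ on $\Omega$. If all $s_{0,i}$ lie in $\cG$, then also $H^2(s_0,\wh s_{\wh K})\ge c\varepsilon\ell\,r_n$ on $\Omega$, whereas the infimum in \eqref{eq:oracle} is at most $2r_n$.
\end{cor}

\subsection{Practical application: the slope heuristic}
The dimension of $S_K$ is affine in $K$, so a penalty proportional to the dimension is equivalent to a penalty $\kappa K$. Let $\wh K(\kappa)$ be the smallest maximizer of $\cL_K-\kappa K$ over $K\le\Km$. Let $\wh\kappa$ be given by either the slope criterion or the jump criterion:
\[
\wh\kappa=\frac{\cL_{\Km}-\cL_{\lfloor\Km/2\rfloor}}{\Km-\lfloor\Km/2\rfloor}\qquad\text{or}\qquad\wh\kappa=\inf\{\kappa:\wh K(\kappa)\le\Km/2\}.
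\]

\begin{theorem}\label{thm:heur}
Fix $\varepsilon\in(0,1/2)$. In either setting, suppose that $4K_*\le\Km\le n^{1-\varepsilon}$ and that $n$ is large enough.
\begin{itemize}
\item[(a)] On $\Omega$, $|\wh\kappa-\ln(n/\Km)|\le C\ell_2$.
\item[(b)] If $\Km\le n^{1/2-\varepsilon}$, then $\wh K=\wh K(2\wh\kappa)$ satisfies
\[
\E\big[H^2(s_0,\wh s_{\wh K})\mathbf 1_\Omega\big]\le Cr_n/\varepsilon .
\]
In (WS), $\wh K=K_0$ on $\Omega$.
\item[(c)] If $\Km\ge n^{\varepsilon}\sqrt{nK_*}$, then $\wh K=\wh K(2\wh\kappa)$ satisfies
\[
\ell^{-C}\Km^2/n\le\wh K\le\ell^C\Km^2/n\quad\text{on }\Omega .
\]
If all $s_{0,i}$ lie in $\cG$, then also $H^2(s_0,\wh s_{\wh K})\ge n^\varepsilon r_n$ on $\Omega$.
\item[(d)] With the corrected penalty $\pen(K)=2\wh\kappa K\ln(n/K)/\ln(n/\Km)$, the conclusions of (b) hold throughout the range $4K_*\le\Km\le n^{1-\varepsilon}$.
\end{itemize}
\end{theorem}

In (WS) the theorem covers any fixed $\Km\ge4K_0$, and parts (b) and (c) place the threshold at $\sqrt n$. The results also suggest why no logarithm was visible in the plots of \cite{NNCF}. Over the upper half of the models, $\ln(n/K)$ varies by only $\ln2$. The graph therefore looks linear, and the logarithm is its slope.

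\section{Proofs of the main results}\label{sec:proofs}

\subsection{A local covering theorem}
We first compare divergences on $\cG$. For location mixtures, comparisons of this kind are due to Jia, Polyanskiy and Wu \cite{JPW}.

\begin{lem}\label{lem:mom}
There is a constant $\eta\in(0,1/2]$ such that the following hold for all $p,q,g\in\cG$, with $h=h(p,q)$ and $u=q/p-1$.
\begin{itemize}
\item[(a)] $q^{1+2\eta}p^{-2\eta}\le Ce^{-c|x|^2}$ and $\int p\min(u^2,|u|^{1+2\eta})\le Ch^2$.
\item[(b)] $h^2\le\kl(q,p)\le Ch^2$, and $\ln\int q(q/p)^\sigma\le\sigma\kl(q,p)+C\sigma^2h^2$ for $|\sigma|\le2\eta$.
\item[(c)] $|\kl(q,g)-\kl(p,g)|\le Ch\{h+h(q,g)\}$.
\end{itemize}
\end{lem}

An \emph{array} on $I\subset\{1,\dots,n\}$ is a family $(s_i)_{i\in I}$ of elements of $\cG$. A set $\cC$ of arrays is a \emph{$b$-cell} if there is an array $p$, its centre, such that
\[
\E_p\sup_{s\in\cC}\prod_{i\in I}\Big(\frac{s_i(X_i)}{p_i(X_i)}\Big)^{1+\eta}\le e^b .
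\]
Under $\E_p$, the $X_i$ are independent with densities $p_i$. This is a higher-moment form of Shtarkov's integral \cite{Sht}. Jensen's inequality gives $H_I^2(s,p)\le b/\eta$ for $s\in\cC$. A product of cells on disjoint index sets is a cell, and the values of $b$ add. By Lemma~\ref{lem:mom}(a), all arrays on a single index form a $C$-cell.

\begin{theorem}\label{thm:cover}
In either setting, let $\rho\ge1$ and $\max(1,k_0)\le K\le n$. The set $\{s\in S_K:H^2(s,s_0)\le\rho K\}$ is covered by at most $e^{a_K}(\rho\ell)^{CK}$ sets, each of which is a $CK$-cell.
\end{theorem}

We prove this in Section~\ref{sec:cover}, after deriving the main results from it.

\subsection{Proof of Theorem~\ref{thm:oracle}}
We use tempered likelihood ratios, in the spirit of \cite{BC}. Let $\cC$ be a $CK$-cell with centre $p$. A change of measure gives $\E\sup_\cC e^{\cL(s)}\le e^{CK}$. With $\beta=(1+\eta)/(1+2\eta)$, H\"older's inequality gives
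\[
\E\sup_\cC e^{\cL(s)/2}\le e^{CK}\prod_i\Big(\int s_{0,i}^\beta\,p_i^{1-\beta}\Big)^{1/(2\beta)}\le e^{CK-cH^2(p,s_0)} .
\]
The last step uses $\int f^\beta g^{1-\beta}\le(\int\sqrt{fg})^{2-2\beta}$. On $\cC$ we have $H^2(s,s_0)\le2H^2(p,s_0)+CK$. Interpolating the two bounds by H\"older's inequality, we obtain, for $\theta\in[1/(2\ell),1/2]$,
\[
\E\sup_\cC\exp\{(1-\theta)\cL(s)+2c\theta H^2(s,s_0)\}\le e^{CK}.
\]
Apply Theorem~\ref{thm:cover} with $\rho=2^j$, $j\ge0$, and sum over the resulting shells:
\[
\E\sup_{S_K}e^{(1-\theta)\cL(s)+c\theta H^2(s,s_0)}\le e^{a_K}\sum_{j\ge0}(2^j\ell)^{CK}e^{-c\theta(2^j-1)K/2}\le e^{a_K+CK\ell_2}.
\]
Now sum over $K$ with weights $e^{-K}$. We obtain a constant $C_0\ge1$ and a random variable $\xi_\theta$ with $\E e^{\xi_\theta}\le1$ such that
\begin{equation}\label{eq:master}
(1-\theta)\cL(s)+c\theta H^2(s,s_0)\le a_K+C_0K\ell_2+\xi_\theta
\end{equation}
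for all $\max(1,k_0)\le K\le n$ and $s\in S_K$.

Use (MS) and $\theta=\varepsilon/(1+\varepsilon)$. By \eqref{eq:pen} and the definition of $\wh\m$, every $\m$ and $s\in S_\m$ satisfy
\begin{equation}\label{eq:path}
c\theta H^2(\wh s_{\wh\m},s_0)\le\xi_\theta+(1-\theta)\{\pen(\m)-\cL(s)+1\}.
\end{equation}
Since $\E\xi_\theta\le0$ and $\E\cL(s)=-\KL(s_0,s)$, the theorem follows. Note that \eqref{eq:path} also holds for a random penalty, at every outcome where \eqref{eq:pen} holds. \qed

\subsection{Proof of Theorem~\ref{thm:slope}}
\begin{lem}\label{lem:win}
There is a constant $C_1$ such that, if $\bar s\in S_{\bar K}$ and $H^2(s_0,\bar s)\le n/\ell^{C_1}$, then with probability at least $1-1/n$,
\[
\sup_{S_{\bar K+j}}\cL\ge\cL(\bar s)+j\{\ln(n/j)-C\ell_2\}\qquad\text{for all }1\le j\le n .
\]
\end{lem}

\emph{Upper bounds in (a).} We include in $\Omega$ the events $\{\xi_\theta\le\ell_2\}$ for $\theta=1/\ell$ and $\theta=1/2$. In (WS) we also include their (MS) versions. Each fails with probability at most $1/\ell$. For $K\ge k_0$, inequality \eqref{eq:master} with $\theta=1/\ell$ gives $\cL_K\le a_K+CK\ell_2$.

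Finite Gaussian mixtures are identifiable \cite{YS}. In (WS), compactness and continuity therefore give
\begin{equation}\label{eq:sep}
h^2(s_0(\cdot\mid y),g)\ge c\quad\text{if }\min(y,1-y)\le c\text{ and }g\in\cG\text{ has fewer than }K_0\text{ components}.
\end{equation}
Hence $H^2(s,s_0)\ge cn/\ell^2$ on $S_K$ for $K<K_0$. The (MS) version of \eqref{eq:master} with $\theta=1/2$ then gives $\cL_K\le-n/\ell^3$, which is less than $a_K$.

\emph{Lower bound in (a).} In (WS), apply Lemma~\ref{lem:win} with $\bar s=s_0$ and $\bar K=K_0$. In (MS), we may assume $r_n\le n$. Choose $\bar s\in S_{\bar K}$ with $\KL(s_0,\bar s)+\bar K\ell\le2r_n$. Since $\E\,\cL(\bar s)_+\le1$,
\begin{equation}\label{eq:neg}
\E(-\cL(\bar s))_+\le2r_n+1 .
\end{equation}
Thus $\cL(\bar s)\ge-r_n\ell_2$ with probability at least $1-C/\ell_2$. Let $K\ge K_*$. If $K\le n/\ell^{C_1+1}$, apply Lemma~\ref{lem:win} with $j=K-\bar K$ and use $\bar K\ell\le2K$. Otherwise $a_K\le CK\ell_2$, and the bound $\cL_K\ge\cL(\bar s)-1$ suffices.

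\emph{Part (b).} Let $K\ge K_*$. Part (a) and \eqref{eq:master} with $\theta=1/2$ place $\wh s_K$ in the ball $H^2(s,s_0)\le CK\ell$. Cover this ball by $e^{a_K+CK\ell_2}$ nonempty subsets that are $CK$-cells. Let $\cC$ be one of them, with centre $p$, and let $\sigma=\pm\sqrt{\ell_2/\ell}$. H\"older's inequality with exponent $1+\eta/2$ and Lemma~\ref{lem:mom}(b) give
\[
\E\sup_\cC e^{(1+\sigma)\cL(s)}=\E_p\Big[\prod_i\Big(\frac{p_i}{s_{0,i}}\Big)^\sigma\sup_\cC\prod_i\Big(\frac{s_i}{p_i}\Big)^{1+\sigma}\Big]\le\exp\{\sigma\KL(p,s_0)+C\sigma^2K\ell+CK\}.
\]
By Lemma~\ref{lem:mom}(c) and the Cauchy--Schwarz inequality, $|\KL(s,s_0)-\KL(p,s_0)|\le CK\sqrt\ell$ on $\cC$. Take a union bound over the cells, over $K$ and over both signs. With probability at least $1-1/\ell$, every $s$ in these balls satisfies
\[
(1+\sigma)\cL(s)-\sigma\KL(s,s_0)\le a_K+CK\ell_2 .
\]
For $s=\wh s_K$, the lower bound in (a) yields $\sigma\{\cL_K-\KL(\wh s_K,s_0)\}\le CK\ell_2$. Using both signs and (a) proves the estimate. The comparison of the three losses is Lemma~\ref{lem:mom}(b). \qed

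\subsection{Proofs of Corollary~\ref{cor:min} and Theorem~\ref{thm:heur}}
We work on $\Omega$ and repeatedly use $K\ln(K'/K)\le K'$.

\begin{proof}[Proof of Corollary~\ref{cor:min}]
At any $K\le\Km/2$, the penalized criterion is at most $(1-\gamma)a_{\Km}/2+C\Km\ell_2$. At $\Km$ it is at least $(1-\gamma)a_{\Km}-C\Km\ell_2$. Since $a_{\Km}\ge\varepsilon\Km\ell$, we get $\wh K>\Km/2$. Theorem~\ref{thm:slope}(b) gives the lower bound on the loss. The density $\bar s$ gives the upper bound on the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heur}]
Put $g(K)=\ln(n/K)-\kappa$ and $\Psi(K)=\cL_K-\kappa(K-k_0)$. Theorem~\ref{thm:slope}(a) has two consequences for a large constant $C'$.
\begin{itemize}
\item[(i)] If $K_*\le K'\le\Km$ and $g(K')\ge C'\ell_2$, then $\wh K(\kappa)>K'/2$. Indeed, $\Psi(K')-\Psi(K)\ge(K'-K)g(K')-CK'\ell_2>0$ for $K\le K'/2$.
\item[(ii)] If $g(K)\le-C'\ell_2$, and either $K\ge2K_*$ or (WS) holds with $K>K_0$, then $\wh K(\kappa)\ne K$. Indeed, $\Psi(K_*)-\Psi(K)\ge(K-K_*)|g(K)|-CK\ell_2>0$.
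\end{itemize}

For the jump criterion, (a) follows from (i) with $K'=\Km$ and from (ii). For the slope criterion, it follows directly from Theorem~\ref{thm:slope}(a).

In (b), we have $(1+2\varepsilon)\ell-C\ell_2\le2\wh\kappa\le3\ell$. So the penalty satisfies \eqref{eq:pen} and is at most $3K\ell$. Apply \eqref{eq:path} with $s=\bar s$, and use \eqref{eq:neg} and $\E(\xi_\theta)_+\le1$. In (WS), orders above $K_0$ are excluded by (ii), and orders below $K_0$ by $\cL_K\le-n/\ell^3$.

In (c), $2\wh\kappa=\ln(n/K^\circ)+O(\ell_2)$, where $K^\circ=\Km^2/n\ge n^{2\varepsilon}K_*$. Apply (i) with $K'=\lfloor K^\circ\ell^{-C}\rfloor$, and (ii) to all $K\ge K^\circ\ell^C$. The bound on the loss follows from Theorem~\ref{thm:slope}(b) and $r_n\le K_*\ell$.

In (d), the penalty is $\gamma K\ln(n/K)$ with $\gamma=2+o(1)$, and $\ln(n/K)\ge\varepsilon\ell$. It again satisfies \eqref{eq:pen} and is at most $3K\ell$, which gives the risk bound. In (WS), for $K>K_0$ we have $a_K\ge c\varepsilon K\ell$, and so
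\[
\pen(K)-\pen(K_0)\ge\gamma(a_K-K)>a_K+CK\ell_2\ge\cL_K-\cL_{K_0}.
\]
Orders below $K_0$ are excluded as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

\subsubsection{Geometry of the Gaussian gates}
Put $T=\ell^3$ and $\cX=[-\ell,\ell]^D$. Two functions are \emph{near} if they differ by at most $e^{-cT}$, uniformly over $x\in\cX$ and the covariate values under consideration. A function is near a linear space if it is near one of its members. Elements of $\cG$ lie between $e^{-C\ell^2}$ and $C$ on $\cX$, and have mass at most $e^{-c\ell^2}$ outside $\cX$.

Fix a parametrization of each $s\in S_K$. For a set $U$ of experts, put
\[
N_U=\sum_{k\in U}e^{q_k},\qquad s_U=N_U^{-1}\sum_{k\in U}e^{q_k}\phi_k .
\]
Expert $k$ is \emph{active} at $y$ if $q_k(y)\ge\max_jq_j(y)-T$. If $U$ contains all active experts, then $s$ is near $s_U$. The \emph{marks} of an expert are the first and last points of $[0,1]$ at which it is active, if there are any. Marks are counted with multiplicity, and there are at most $2K$ of them.

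We call $U$ \emph{$A$-flat} on a closed interval $J$ if $|q_k-q_j|\le A$ on $J$ for all $j,k\in U$. We allow $J$ to be a point, and write $J^+$ for the concentric interval of length $3|J|$.

\begin{lem}\label{lem:poly}
If $U$ is $A$-flat on $J$ with $A\le\ell^C$, then $s_U$, $\sqrt{s_U}$, $\ln s_U$ and $\ln N_U$ are near polynomials of degree at most $\ell^{C'}$ on $\cX\times J$.
\end{lem}

\begin{lem}\label{lem:marks}
(a) The experts that are active somewhere on $J$ and have no mark in the interior of $J^+$ form a $3T$-flat set on $J$.

(b) Suppose that $t$ is the only mark in $(t-\delta,t+\delta)\subset[0,1]$. Let $J=[t-\delta/3,t+\delta/3]$ and $0<z_0\le1/20$. Then one of the following holds.
\begin{itemize}
\item \emph{Smooth case.} The experts active somewhere on $J$ are $(CT/z_0)$-flat on $J$.
\item \emph{Jump case.} There are sets $U^+$ and $U^-$, each $3T$-flat on $J$, such that $s$ is near $\omega s_{U^+}+(1-\omega)s_{U^-}$ on $J$. The weight $\omega(y)\in[0,1]$ is monotone on $|y-t|\le z_0\delta$. Moreover, $s$ is near $s_{U^\pm}$ where $z_0\delta\le\pm(y-t)\le\delta/3$.
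\end{itemize}
\end{lem}

Every interval $G\subset[0,1]$ has a \emph{splitting}: a family of at most $C\ell^3$ closed intervals $J$, with $J^+\subset\overline G$, that covers the design points of $G$. To construct it, take the middle third of $G$, the intervals between distances $2^jw$ and $2^{j+1}w$ from either end for $w\le2^jw\le|G|/3$, and the individual design points within $w$ of an end.

Let $\Delta\le\ell^C$ be the degree given by Lemma~\ref{lem:poly} for $3T$-flat sets. Fix an integer $R_0\in[\ell,\ell^C]$ that bounds the number of coefficients needed to specify two polynomials of degree $\Delta$ in $(x,y)$ on each member of a splitting. Put
\[
R=\min(2K,R_0),\qquad z_0=1/(200\Delta^2).
\]

\subsubsection{Two criteria for cells}
In the next two lemmas, $V$ is a linear space of continuous functions on $\cX\times I$, of dimension at most $m\le\ell^C$.

\begin{lem}\label{lem:cell}
Let $p$ be an array near $V$. Let $\cF$ be the set of arrays $f$ near $V$ with $H_I^2(f,p)\le m^{-7}$. Consider all arrays that are near $(\omega_if_i+(1-\omega_i)g_i)_{i\in I}$ for some $f,g\in\cF$ and some monotone sequence $(\omega_i)$ in $[0,1]$. These arrays form a $C$-cell.
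\end{lem}

\begin{lem}\label{lem:ent}
Let $\rho\ge1$, and let $\cA$ be a set of arrays with $H_I^2(s,s')\le4\rho$ for all $s,s'\in\cA$. Assume the following.
\begin{itemize}
\item[(i)] For each $s\in\cA$, both $s$ and $\sqrt s$ are near $V$.
\item[(ii)] There is a linear space, of dimension at most $W\le\ell^C$, of tuples $(\alpha_k(i),\beta_k(x,i))_k$ with at most $W$ terms. Each $s\in\cA$ is near $\sum_ke^{\alpha_k+\beta_k}/\sum_ke^{\alpha_k}$ for a tuple in this space with $-C\ell^2\le\beta_k\le C$.
\end{itemize}
Then $\cA$ is covered by at most $(\rho\ell)^{CW}$ sets, each of which is a $C$-cell.
\end{lem}

\subsubsection{Covering one run of design points}
Let $I$ be a run of consecutive indices, and let $\cY_I$ be the convex hull of $\{y_i:i\in I\}$. Given $\rho\ge1$, put $\Lambda=\rho\ell^{c_1}$, where the constant $c_1$ is large. A mark in $\cY_I$ is \emph{free} if it is farther than $\Lambda w$ from both ends of $\cY_I$.

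\begin{prop}\label{prop:run}
Let $\cA$ be the set of $s\in S_K$ with $H_I^2(s,s_0)\le\rho$ that have at most $R$ marks in $\cY_I$, of which at most $r$ are free. The restrictions to $I$ of the members of $\cA$ are covered by at most $|I|^{r/2}(\rho\ell)^{CR}$ sets, each of which is a $CR$-cell.
\end{prop}

\begin{proof}
\emph{Step 1: skeletons.} Fix $s^*\in\cA$. The \emph{anchors} are the ends of $\cY_I$ and the marks of $s^*$ in $\cY_I$. Let $s\in\cA$, and let $t$ be one of its marks in $\cY_I$. Let $\delta(t)$ be the distance from $t$ to the nearest anchor or other mark of $s$ in $\cY_I$.

The \emph{zone} $Z(t)$ is the longest interval of the form $[j2^kw,(j+1)2^kw)$, with integers $j,k\ge0$, that contains $t$ and has length at most $\max(w,\delta(t)/\Lambda)$. A zone is \emph{large} if $k\ge1$. A large zone has length at most $\delta(t)/\Lambda$, and is therefore disjoint from the other zones. Label each large zone as smooth or jump by Lemma~\ref{lem:marks}(b) with $\delta=\delta(t)$. The \emph{skeleton} of $s$ is the list of its zones and labels.

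\emph{Step 2: counting skeletons.} Number the marks in $\cY_I$, and let each free mark point to a nearest anchor or other mark. There are at most $(CR)^{CR}$ choices for the number of marks, the free ones, the pointers and the labels.

A mark that is not free has a zone of length $w$, with at most $C\Lambda$ possible positions. The pointers form disjoint cycles, each containing at least two free marks, so there are at most $r/2$ cycles. For one mark on each cycle, specify the zone directly. There are at most $C\ell|I|$ choices, since $|\cY_I|/w\le|I|+1$.

Following pointers from any remaining mark leads to an anchor or to a mark already treated. We can therefore specify the remaining zones in reverse order along the pointers. If $t$ points to $t'$, then $|t-t'|\le2\Lambda|Z(t)|$. If $t'$ is a mark, then $\delta(t')\le\delta(t)$, so $|Z(t')|\le|Z(t)|$. Given the anchor $t'$ or the zone $Z(t')$, there are thus at most $C\ell\Lambda$ choices for $Z(t)$.

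In total there are at most $|I|^{r/2}(\rho\ell)^{CR}$ skeletons. We now fix one of them.

\emph{Step 3: jump zones.} Let $Z=Z(t)$ be a jump zone, and take $\delta$, $J$ and $U^\pm$ from Lemma~\ref{lem:marks}(b). The density $s^*$ has no mark in the interior of $J^+$, so its active experts are $3T$-flat on $J$. By Lemma~\ref{lem:poly}, there is a nonnegative polynomial $P$ of degree at most $2\Delta$ with
\[
\big|P(y)-h^2\big(s_{U^+}(\cdot\mid y),s^*(\cdot\mid y)\big)\big|\le n^{-2}\qquad(y\in J).
\]
Let $M$ be the maximum of $P$ on $J'=[t-z_0\delta,t+\delta/3]$. Markov's polynomial inequality gives $|P'|\le8\Delta^2M/|J'|$ on $J'$. Hence $P\ge M/2$ on a subinterval of length $\delta/(48\Delta^2)$.

After removing $[t-z_0\delta,t+z_0\delta]$ from this subinterval, an interval of length at least $\delta/(100\Delta^2)$ remains. Since $\delta\ge\Lambda w$, it contains at least $c\delta/(\Delta^2w)$ design points. At these points $s$ is near $s_{U^+}$. As $H_I^2(s,s^*)\le4\rho$, we obtain $M\le C\rho\Delta^2w/\delta$.

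The zone $Z$ lies in $[t-z_0\delta,t+z_0\delta]$ and has at most $\ell^3\delta/(\Lambda w)$ design points. Therefore
\[
\sum_{y_i\in Z}h^2(s_{U^+,i},s_i^*)\le C\ell^{3-c_1}\Delta^2+1/n .
\]
The same bound holds for $U^-$. Let $m$ be the dimension of the space of polynomials of degree $\Delta$ in $(x,y)$, and choose $c_1$ so large that this bound is at most $m^{-7}$. Lemma~\ref{lem:cell}, with $p=s^*$, shows that the restrictions to $Z$ of all densities with the given skeleton form a single $C$-cell.

\emph{Step 4: the remaining points.} Let $I'$ consist of the indices in $I$ outside the jump zones. We check the assumptions of Lemma~\ref{lem:ent} on $I'$.

Cover $I'$ by the smooth large zones, the individual design points in the small zones, and splittings of the at most $R+1$ gaps that the zones leave in $\cY_I$. These are at most $\ell^C$ pieces, determined by the skeleton. By Lemma~\ref{lem:marks}, the active experts are $\ell^C$-flat on each piece. Lemma~\ref{lem:poly} gives (i), with $V$ a space of piecewise polynomials.

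If $R=2K$, then (ii) holds with $\alpha_k=q_k$, $\beta_k=\ln\phi_k$ and $W=CR$, because these are polynomials of bounded degree. If $R=R_0$, use these terms only for the at most $R$ experts that have a mark in $\cY_I$. The other experts are merged as follows. Take a splitting of $\cY_I$. On each member $J$, those among them that are active somewhere on $J$ form a $3T$-flat set $U$, by Lemma~\ref{lem:marks}(a). Replace them by one term in which $\alpha$ and $\beta$ are the polynomial approximations of $\ln N_U$ and $\ln s_U$. Over the whole splitting, this term has at most $R_0$ coefficients. For any unused term, take $\beta=0$ and a sufficiently negative constant $\alpha$. Thus (ii) again holds with $W=CR$.

Lemma~\ref{lem:ent} covers the restrictions to $I'$ by $(\rho\ell)^{CR}$ sets that are $C$-cells. Their products with the at most $R$ cells from Step 3 are $CR$-cells.
\end{proof}

\subsubsection{Assembling the runs}
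\emph{The case $2K\le R_0$.} Apply Proposition~\ref{prop:run} with $I=\{1,\dots,n\}$, with $\rho K$ in place of $\rho$, and with $r=2K$. Since $K\le\ell^C$, this proves the theorem in (MS).

In (WS) we may take $r=2(K-K_0)$. If $\Lambda w\ge1$, no mark is free. Otherwise, consider the first $\lceil C\rho K\rceil$ design points. They lie in $[0,C'\rho Kw]$, which is contained in $[0,c]\cap[0,\Lambda w]$. By \eqref{eq:sep}, at least $K_0$ experts are active at one of these points, since otherwise $H^2(s,s_0)>\rho K$. The first marks of these $K_0$ experts are not free. By symmetry, $K_0$ last marks are not free either.

\emph{The case $2K>R_0$.} Here $n^{k_0}\le e^{CK}$, so it suffices to treat (MS). Sort the marks of $s$ and cut $[0,1]$ at every $R$th mark. A design point equal to a cut point is treated separately, as a single $C$-cell. The other design points form at most $4K/R$ runs $I_j$. The hull of $I_j$ contains $r_j\le R$ marks, and $\sum_jr_j\le2K$.

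Put $\rho_j=1+\lceil H_{I_j}^2(s,s_0)\rceil$. Then $\rho_j\le2n+1$ and $\sum_j\rho_j\le9\rho K$. The data $(I_j,r_j,\rho_j)_j$ take at most $n^{CK/R}\le e^{CK}$ values. For each value, apply Proposition~\ref{prop:run} to every run and take products. The products are $CK$-cells. Using $\ln x\le\ln a+x/a$, the logarithm of their number is at most
\[
\sum_j\frac{r_j}2\Big\{\ln\frac{nR}K+\frac{K|I_j|}{nR}\Big\}+CR\sum_j\Big\{\ln(\rho R\ell)+\frac{\rho_j}{\rho R}\Big\}\le K\ln\frac nK+CK\ln(\rho\ell).
\]
This completes the proof of Theorem~\ref{thm:cover}. \qed

\section{Conclusion and perspectives}\label{sec:concl}
With a scalar covariate and unrestricted Gaussian gates, each superfluous expert gains $\ln(n/K)$ in log-likelihood to first order, whatever its fixed number of parameters. The slope heuristic measures this gain at $\Km$, while the penalty must also control it at small $K$. Doubling the slope suffices when $2\ln(n/\Km)$ exceeds $\ln n$, which explains the threshold $\sqrt n$.

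The results have several limits. They do not cover multivariate covariates or a growing dimension $D$. The lower bounds require unrestricted gates and concern global near-maximizers, which an EM algorithm need not find. The factor two is proved for the reverse Kullback--Leibler loss, and the forward loss is determined only up to constants. Finally, the constants in the $\ln\ln n$ terms are not explicit, which is a further reason to calibrate the penalty from the data.

\appendix
\section{Proofs of the lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:mom}: comparison of divergences}
Every $p\in\cG$ satisfies $ce^{-C|x|^2}\le p\le Ce^{-c|x|^2}$. This gives the first bound in (a) for small $\eta$. Put $r=\ln(q/p)$. We claim that, for small $\eta$,
\begin{equation}\label{eq:mom}
\int(p+q)\,r^2e^{2\eta|r|}\le Ch^2 .
\end{equation}

The gradient of $\ln p$ is a convex combination of vectors $-\Sigma^{-1}(x-\mu)$. So, for $|x|\ge C$, the derivative of $\ln p$ with respect to $|x|^2$ along a ray from the origin lies in $[-C,-c]$. The same holds for $q$.

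Fix a small $a>0$ and then a large $t_0$. If $r(x)\ge t\ge t_0$, then $|x|^2\ge2at$. Move $x$ along its ray so that $|x|^2$ decreases by $at$. This map is injective and has Jacobian at least $2^{-D}$. It lowers $r$ by at most $Cat\le t/2$ and multiplies $q$ by at least $e^{cat}$. Hence
\[
\int_{r\ge t}q\le2^De^{-cat}\int_{r\ge t/2}q\le Ce^{-cat}h^2 .
\]
Summing over $t=t_0,t_0+1,\dots$ proves \eqref{eq:mom} on $\{r\ge t_0\}$. The set $\{r\le-t_0\}$ is symmetric. On $\{|r|<t_0\}$, the integrand is at most $C(\sqrt p-\sqrt q)^2$.

The second bound in (a) follows from \eqref{eq:mom} on $\{u>1\}$, and from $pu^2\le C(\sqrt p-\sqrt q)^2$ elsewhere. The inequality $h^2\le\kl$ is standard, and the rest of (b) follows from \eqref{eq:mom} and Taylor's formula.

The difference in (c) equals $\kl(q,p)+\int(q-p)\ln(p/g)$. The integral has modulus at most $h\{2\int(p+q)\ln^2(p/g)\}^{1/2}$. In the part weighted by $q$, write $\ln(p/g)=\ln(q/g)-\ln(q/p)$. Then apply \eqref{eq:mom} to each of the three pairs of densities. \qed

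\subsection{Proof of Lemma~\ref{lem:win}: gain from additional experts}
Divide the indices into groups of $N=\lceil\ell^2\rceil$ consecutive indices. At least $n/(4N)$ groups $I$ satisfy $H_I^2(s_0,\bar s)\le\ell^{3-C_1}$. Fix such a group. Consider the two experts with constant means $\pm T_\Upsilon(1,0,\dots,0)$ and covariance $\lambda_m\mathrm{Id}$. By the triangle inequality, one of them, say $\phi$, satisfies $H_I^2(\phi,\bar s)\ge cN$.

Let $0<u\le\ell$. Let $\tau$ be the first time at which the partial sums of $\ln(\phi/\bar s_i)(X_i)$ within the group reach $u$. Let $E$ be the event that $\tau\le N$ and that the first $\tau$ observations of the group satisfy
\[
|X_i|^2\le C_2\ell_2,\qquad s_{0,i}(X_i)\ge(1-1/N)\,\bar s_i(X_i).
\]

Suppose first that the observations in the group have density $\phi$. By Markov's inequality for the square root of the likelihood ratio, $\tau>N$ has probability at most $e^{u/2-cN/2}$. The first displayed condition fails somewhere with probability at most $1/10$ if $C_2$ is large. On $\{|x|^2\le C_2\ell_2\}$ we have $\phi\le\ell^C\bar s_i$. The set where the second condition fails has $\bar s_i$-mass at most $4N^2h^2(s_{0,i},\bar s_i)$. For large $C_1$, it follows that $E$ has probability at least $1/2$ under $\phi$.

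On $E$, the partial sum at time $\tau$ is at most $u+C\ell_2$. The likelihood ratio of $s_0$ to $\phi$ up to time $\tau$ is therefore at least $e^{-u}\ell^{-C}$. So $E$ has probability at least $e^{-u}\ell^{-C}$ under $s_0$.

Take $u=\ln(n/j)-C'\ell_2$ with $C'$ large. If $u\le0$, there is nothing to prove. Otherwise, the expected number of groups in which $E$ occurs is at least $j\ell^2$. The groups are independent, so at least $j$ of them succeed, except with probability $e^{-c\ell^2}$. Take a union bound over $j$.

For each of $j$ successful groups, choose an interval $(a,b)$ whose design points are exactly the first $\tau$ points of the group, and whose ends are not design points. Add to $\bar s$ the corresponding expert $\phi$, with $q(y)=A(y-a)(b-y)$. As $A\to\infty$, the new density tends to $\phi$ at the selected design points and to $\bar s$ at the others. The limiting gain in log-likelihood is at least $ju$. \qed

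\subsection{Proof of Lemma~\ref{lem:poly}: polynomial approximation}
Rescale $\cX\times J$ to $[-1,1]^{D+1}$, omitting $y$ if $J$ is a point, and fix $j\in U$. For $k\in U$, the exponents $q_k-q_j$ and $q_k-q_j+\ln\phi_k$ are polynomials of bounded degree, bounded by $A+C\ell^2$ on the cube. They change by at most $1/4$ under a complex displacement of size $\zeta=c/(A+\ell^2)$.

The positive sums $\sum_ke^{q_k-q_j}$ and $\sum_ke^{q_k-q_j}\phi_k$ therefore change by a relative amount of at most $1/2$. In particular, they have positive real parts on the complex $\zeta$-neighbourhood of the cube. Hence $s_U$, $\sqrt{s_U}$, $\ln s_U$ and $\ln N_U-q_j$ are holomorphic and bounded by $\ell^C$ there.

By Cauchy's estimate on a product of Bernstein ellipses, their Chebyshev coefficients of total degree $\nu$ are at most $\ell^Ce^{-c\zeta\nu}$. Truncate the expansions at degree $CT/\zeta$. \qed

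\subsection{Proof of Lemma~\ref{lem:marks}: marks of Gaussian gates}
(a) The claim is clear if $J$ is a point. Otherwise take two such experts $j,k$, ordered so that the quadratic $f=q_j-q_k+T$ is concave. It is nonnegative at both marks of $j$, hence on $J^+$. It is at most $2T$ at a point $y_0\in J$ where $k$ is active. For any $y\in J$, the point $y_0$ is a convex combination of $y$ and an end of $J^+$, with weight at least $1/2$ on $y$. Thus $0\le f(y)\le4T$.

(b) By symmetry, suppose that $t$ is the first mark of an expert $k$. Its last mark is then at least $t+\delta$. Let $U^+=\{k\}$, and let $U^-$ consist of the other experts active somewhere on $J$. The set $U^-$ is nonempty, and it is $3T$-flat by (a). To the left of $t$ in $J$, expert $k$ is inactive, so $s$ is near $s_{U^-}$.

Fix $j\in U^-$ and write
\[
f(z)=(q_k-q_j)(t+\delta z)=f(0)+\alpha z+\beta z^2,\qquad M=|\alpha|+|\beta| .
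\]
Inactivity of $k$, flatness of $U^-$ and continuity give $f\le2T$ on $[-1/3,0]$. Activity of $k$ at its marks gives $f(0)\ge-T$, and $f(z')\ge-T$ for some $z'\ge1$. Consequently
\[
\alpha\ge\beta/3-9T,\qquad\text{and}\qquad\alpha\ge|\beta|-3T\ \text{ if }\beta<0 .
\]

If $M\le120T/z_0$, we are in the smooth case. Otherwise $M\ge2400T$. The two inequalities then give $\alpha\ge M/5$ and $f'\ge M/20$ on $[-1/20,1/3]$.

Put $\omega=e^{q_k}/(e^{q_k}+N_{U^-})$. Its logit is $f-(\ln N_{U^-}-q_j)$. By flatness and Markov's polynomial inequality, the derivative in $z$ of the subtracted term is at most $36T<M/20$ in modulus. So $\omega$ increases on $[-1/20,1/3]$. For $z_0\le z\le1/3$, its logit is at least
\[
-T+z_0M/20-3T-\ln K\ge T .
\]
Hence $s$ is near $s_{U^+}$ there. \qed

\subsection{Proof of Lemma~\ref{lem:cell}: small families are cells}
We use a barycentric spanner \cite{AK}. For each $f\in\cF$, choose an element of $V$ near $f-p$. These elements form a bounded set. Choose among them a basis of their span whose determinant is, in modulus, at least half the supremum. By Cramer's rule, each of them has coordinates in $[-2,2]$ in this basis.

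There are thus $f^1,\dots,f^m\in\cF$ such that every array $s$ in the statement satisfies
\[
s_i\le p_i+\sum_{j=1}^mt_i^j(f_i^j-p_i)+p_i/n\quad\text{on }\cX,
\]
where each sequence $(t_i^j)_i$ is monotone with values in $[-2,2]$.

Work under $\E_p$, and define
\[
u_{ji}=\frac{f_i^j(X_i)}{p_i(X_i)}-1,\qquad F_i=\sum_j|u_{ji}|,\qquad e_i=\sum_jh^2(f_i^j,p_i).
\]
Then $\sum_ie_i\le m^{-6}$. If $F_i>1/m$, then $\max_j|u_{ji}|\ge F_i/m>m^{-2}$. Lemma~\ref{lem:mom}(a) therefore gives
\[
\E_p[F_i;F_i>1/m]\le Cm^3e_i,\qquad\E_p[(2+2F_i)^{1+2\eta};F_i>1/m]\le Cm^6e_i .
\]

Let $G_i=\{X_i\in\cX,\ F_i\le1/m\}$ and $v_{ji}=u_{ji}\mathbf 1_{G_i}$. Define $Q_i$ to be $1$ on $G_i$, to be $2+2F_i$ on $\{X_i\in\cX\}\setminus G_i$, and to be $\sup_{g\in\cG}g(X_i)/p_i(X_i)$ otherwise. Put $M_j=\max_k|\sum_{i\le k}v_{ji}|$. Summation by parts gives, simultaneously for all $s$,
\begin{equation}\label{eq:abel}
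\prod_i\frac{s_i(X_i)}{p_i(X_i)}\le\exp\Big(1+6\sum_jM_j\Big)\prod_iQ_i .
\end{equation}

By the preceding bounds and Lemma~\ref{lem:mom}(a), $\E_pQ_i^{1+2\eta}\le1+Cm^6e_i+1/n$. Hence $\E_p\prod_iQ_i^{1+2\eta}\le C$.

Since $\E_pu_{ji}=0$, we also have
\[
|\E_pv_{ji}|\le Cm^3e_i+n^{-2},\qquad\E_pv_{ji}^2\le Ce_i,\qquad|mv_{ji}|\le1 .
\]
For fixed $j$, the variables $mv_{ji}$ are thus independent and bounded, and the sums of their absolute means and of their variances are at most $C$. Doob's inequality, applied to exponentials of their centred partial sums, yields $\E_pe^{AmM_j}\le C_A$ for each fixed $A$. By H\"older's inequality, $\E_pe^{A\sum_jM_j}\le C_A$. A last application of H\"older's inequality bounds the moment of order $1+\eta$ of the right side of \eqref{eq:abel}. \qed

\subsection{Proof of Lemma~\ref{lem:ent}: local entropy}
We combine Dudley's random extraction argument \cite{Dud} with Warren's bound \cite{War,GJ}. The latter states that $k$ real polynomials of degree at most $\nu$ in $W$ variables realize at most $(Ck\nu)^W$ sign vectors in $\{-,0,+\}^k$.

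Take $s^1,\dots,s^N\in\cA$, with $N\ge3$, whose pairwise values of $H_I^2$ exceed $m^{-7}$. It suffices to prove $\ln N\le CW\ln(\rho\ell)$. Indeed, the balls around a maximal separated family cover $\cA$, and they are $C$-cells by Lemma~\ref{lem:cell}.

\emph{Algebraic approximation.} In the representation (ii), subtract $\max_k\alpha_k$ from every $\alpha_k$, and discard the terms in which the result is below $-T$. Replace the exponential by its Taylor polynomial of degree $\lceil20T\rceil$, whose error on $[-2T,2T]$ is at most $e^{-3T}$. This gives a function $\tilde s$ near $s$.

At a given point $(x,i)$, the maximal term and the retained terms are determined by the signs of $CW^2$ affine functions of the parameters. Given these signs, an inequality $\tilde s_i(x)>z$ is one polynomial inequality of degree at most $CT$. Applying Warren's bound twice shows that $k$ such inequalities have at most $(k\ell)^{CW}$ joint outcomes.

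\emph{Envelope.} Equip $\cX\times I$ with the product of Lebesgue measure and counting measure, and let $(b_\nu)$ be an orthonormal basis of $V$. By (i) and the Cauchy--Schwarz inequality, the functions $f_j=\sqrt{\tilde s^j}-\sqrt{s^1}$ satisfy
\[
|f_j|\le F:=3\sqrt\rho\Big(\sum_\nu b_\nu^2\Big)^{1/2}+\frac1n,\qquad\|F\|_2^2\le20\rho m .
\]
Also $\|f_j-f_{j'}\|_2^2\ge m^{-7}/2$ for $j\ne j'$.

\emph{Extraction.} Draw $(x,i)$ with density $F^2/\|F\|_2^2$, and then draw $\zeta$ uniformly from $[-F(x,i),F(x,i)]$. The probability that $\zeta$ separates $f_j(x,i)$ from $f_{j'}(x,i)$ is
\[
\frac{\int|f_j-f_{j'}|F}{2\|F\|_2^2}\ge\frac{\|f_j-f_{j'}\|_2^2}{4\|F\|_2^2}\ge\frac c{\rho m^8}.
\]
So some collection of $k=\lceil C\rho m^8\ln N\rceil$ draws separates all pairs. Each test $f_j(x,i)>\zeta$ either holds for all $j$ or has the form $\tilde s_i^j(x)>z$. Hence $N\le(k\ell)^{CW}$, that is,
\[
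\ln N\le CW\ln(\rho\ell)+CW\ln\ln N .
\]
Since $W\le\ell^C$, this implies $\ln N\le CW\ln(\rho\ell)$. \qed

\begin{thebibliography}{99}\small
\bibitem{Arlot} S. Arlot (2019). Minimal penalties and the slope heuristics: a survey. \emph{J. SFdS} 160.
\bibitem{AM} S. Arlot and P. Massart (2009). Data-driven calibration of penalties for least-squares regression. \emph{J. Mach. Learn. Res.} 10.
\bibitem{AK} B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74.
\bibitem{BC} A. Barron and T. Cover (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.
\bibitem{BMM} J.-P. Baudry, C. Maugis and B. Michel (2012). Slope heuristics: overview and implementation. \emph{Stat. Comput.} 22.
\bibitem{BM} L. Birg\'e and P. Massart (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138.
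\bibitem{DS} H. Davenport and A. Schinzel (1965). A combinatorial problem connected with differential equations. \emph{Amer. J. Math.} 87.
\bibitem{DFH} A. Deleforge, F. Forbes and R. Horaud (2015). High-dimensional regression with Gaussian mixtures and partially-latent response variables. \emph{Stat. Comput.} 25.
\bibitem{Dud} R. M. Dudley (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi (1970). On a new law of large numbers. \emph{J. Analyse Math.} 23.
\bibitem{Fuk} K. Fukumizu (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. \emph{Ann. Statist.} 31.
\bibitem{GvH} E. Gassiat and R. van Handel (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59.
\bibitem{GNR} S. Ghosh, H. Nguyen and A. Rinaldo (2026). Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.
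\bibitem{GJ} P. Goldberg and M. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18.
\bibitem{Hag} K. Hagiwara (2002). On the problem in model selection of neural network regression in overrealizable scenario. \emph{Neural Comput.} 14.
\bibitem{JJNH} R. Jacobs, M. Jordan, S. Nowlan and G. Hinton (1991). Adaptive mixtures of local experts. \emph{Neural Comput.} 3.
\bibitem{JPW} Z. Jia, Y. Polyanskiy and Y. Wu (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.
\bibitem{Leb} E. Lebarbier (2005). Detecting multiple change-points in the mean of Gaussian process by model selection. \emph{Signal Process.} 85.
\bibitem{Mendes} E. F. Mendes (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
\bibitem{MLP} L. Montuelle and E. Le Pennec (2014). Mixture of Gaussian regressions model with logistic weights, a penalized maximum likelihood approach. \emph{Electron. J. Stat.} 8.
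\bibitem{NNCF} T. Nguyen, H. D. Nguyen, F. Chamroukhi and F. Forbes (2022). A non-asymptotic approach for model selection via penalization in high-dimensional mixture of experts models. \emph{Electron. J. Stat.} 16; arXiv:2104.02640.
\bibitem{Sht} Yu. M. Shtarkov (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23.
\bibitem{Thai} T. Thai, T. Nguyen, D. Do, N. Ho and C. Drovandi (2025). Model selection for Gaussian-gated Gaussian mixture of experts using dendrograms of mixing measures. arXiv:2505.13052.
\bibitem{VFLR} N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51.
\bibitem{War} H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\bibitem{XJH} L. Xu, M. Jordan and G. Hinton (1995). An alternative model for mixtures of experts. \emph{Adv. Neural Inf. Process. Syst.} 7.
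\bibitem{YS} S. Yakowitz and J. Spragins (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39.
\end{thebibliography}

\end{document}
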